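\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{fullone}{Theorem 1 (full version)}
\newtheorem*{fulltwo}{Theorem 2 (full version)}

\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\Law}{\operatorname{Law}}

\title{Finite-Sample Wasserstein Bounds for Nonlinear Stochastic
Approximation from a Single Coupling Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong and Srikant showed that, for nonlinear stochastic approximation with
Markovian noise, a moment bound on the iterates and a quantitative central
limit theorem for the noise give Wasserstein-$p$ bounds for the last iterate
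and the Polyak--Ruppert average. We give a short proof of this result under the
same hypotheses, including its explicit dependence on $p$. Both bounds follow
from one estimate: in $L_p$, the error stays within a constant multiple of the
step size of a linear recursion driven by the same noise. A one-step induction
proves the estimate. It replaces the analysis of matrix-weighted remainder sums
and the Burkholder--Rosenthal inequality.
\end{abstract}

\section{Introduction}

A stochastic approximation (SA) algorithm locates a zero $x^*$ of a mean field
$\bar F$ from noisy evaluations. It runs the recursion
\begin{equation}\label{eq:sa}
  x_{k+1}=x_k-\gamma_k\bigl(F(x_k,\xi_k)+\zeta_k\bigr),\qquad k\ge1,
\end{equation}
in which $\{\xi_k\}$ is a Markov chain with stationary law $\pi$, the
$\zeta_k$ are i.i.d., and $\bar F(x)=\int F(x,\xi)\,\pi(d\xi)$. Put
$e_k=x_k-x^*$, $\bar n_0=\lfloor n/2\rfloor$ and $N=n-\bar n_0$. The last
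iterate and the Polyak--Ruppert (PR) average have normalized errors
\[
  y_n=\frac{e_n}{\sqrt{\gamma_n}},\qquad
  \bar y_n=\frac1{\sqrt N}\sum_{k=\bar n_0+1}^{n}e_k .
\]
Kong and Srikant \cite{KS} bound the Wasserstein-$p$ distance from each to its
Gaussian limit. They assume that $y_k$ has bounded moments and that two
weighted noise sums, $s_n$ and $\bar s_n$, obey a central limit theorem (CLT)
at rates $n^{-r}$ and $n^{-\bar r}$. We reprove their main result, both as
stated in \cite[Section~3.3]{KS} and in the explicit form of
\cite[Appendix~A]{KS}.

\subsection{Last Iterate}

For $\gamma_k=\gamma_1/k$ the bound is $\cO(n^{-r}+\sqrt{\gamma_n})$. The proof
in \cite{KS} solves the recursion for $y_k$ and then estimates four remainders,
each summed against products of matrices.

\textbf{Contributions:}
We subtract from $e_k$ a linear recursion $u_k$ that generates exactly the
noise sums in the hypothesis, and prove
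\begin{equation}\label{eq:goal}
  \|e_k-u_k\|_{L_p}=\cO(\gamma_k)
\end{equation}
for all the step-size schedules at once. After division by the step size and
subtraction of a Poisson corrector, the gap $e_k-u_k$ changes in three ways at
each step. It contracts by a factor $1-c\gamma_k$, gains a martingale increment
of size $\sqrt{\gamma_k}$, and gains a bias of size $\gamma_k$. Such a sequence
is bounded by induction. Dividing \eqref{eq:goal} by $\sqrt{\gamma_k}$ gives
the last-iterate bound.

\subsection{Polyak--Ruppert Average}

For $\gamma_k=\gamma_1k^{-a}$ with $a<1$ the bound is
$\cO(n^{-\bar r}+\sqrt n\,\gamma_n)$. In \cite{KS} it requires a second family
of matrix weights, with estimates of their limit, size and total variation.
Here it follows by adding \eqref{eq:goal} over $n/2<k\le n$. One telescoping
sum recovers the finer dependence on $p$. Table~\ref{tab} compares the two
proofs.

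\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.48\textwidth}p{0.45\textwidth}@{}}
\toprule
Step in \cite{KS} & Replacement\\
\midrule
Four weighted remainder sums for the last iterate and two for the average
  & One recursion for both outputs\\
Asymptotics and total variation of two families of matrix weights
  & The one-step contraction \eqref{eq:contr}\\
Summation by parts against those weights
  & The change of variable \eqref{eq:w}\\
Burkholder--Rosenthal, with constant of order $p$
  & Lemma~\ref{lem:smooth}, with constant of order $\sqrt p$\\
\bottomrule
\end{tabular}
\caption{The steps of the original proof and their replacements.}\label{tab}
\end{table}

\subsection{Related Work}

The individual tools are known. The decomposition of Markovian noise through
the Poisson equation is that of M\'etivier and Priouret (see \cite{BMP}), and
our Lemma~\ref{lem:dec} is a variant of the one in \cite{KS}. Absorbing its
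telescoping part into the state is the perturbed-state device of \cite{KY}.
Comparison with a linear recursion appears in \cite{Fort,DMNSW}, and $L_p$
approximation of the error by a martingale term in \cite{Ger}. The scalar
induction goes back to Chung \cite{Chung}, the martingale inequality is
Pinelis's \cite{Pin}, and summing the recursion is a standard way to treat
averages \cite{PJ,BM}. Kong and Srikant themselves combine a corrected iterate
with Pinelis's inequality to verify their moment hypothesis for linear SA
\cite[Appendix~D.3]{KS}. Our observation is that an argument of this kind,
applied to $e_k-u_k$ at scale $\gamma_k$ instead of to $e_k$ at scale
$\sqrt{\gamma_k}$, proves their whole main result.

The closest other result is due to Zhang and Xie \cite[Theorem~2]{ZX}, who also
unroll the recursion into a weighted martingale sum and remainders. They prove
the required CLT as well, and show that the resulting rates are sharp. Their
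theorem concerns uniformly ergodic chains and fixed $p\ge2$ and does not track
the dependence on $p$, so it does not contain the result proved here. (We rely
on the statement and outline in their main text and have not compared with
their Appendix~C line by line.) Haque et al.\ \cite{HWZM} obtain
Wasserstein-$1$ bounds under i.i.d.\ and martingale-difference noise.

As in \cite{KS}, the moment bound and the noise CLT are hypotheses of the
theorems. For their verification in particular models, see
\cite[Section~4]{KS} and the CLTs in \cite{ZX,FKS}.

\textbf{Organization:}
Section~\ref{sec:form} lists the assumptions, Section~\ref{sec:main} states the
two lemmas and the two theorems, and Section~\ref{sec:app} specializes to
independent observations. The appendices give the explicit bounds and the
proofs, none of which uses a result of \cite{KS}.

\section{Formulation}\label{sec:form}

The assumptions are those of \cite{KS}. We omit differentiability of
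$F(\cdot,\xi)$ and nondegeneracy of the limiting covariances, which the proof
does not use.

\begin{assumption}\label{a:step}
$\gamma_k=\gamma_1k^{-a}$ with $\gamma_1>0$. We take $a=1$ for the last iterate
and $a\in(0,1)$ for the PR average.
\end{assumption}

\subsection{Regularity and Stability}

Let $\bar F(x^*)=0$ and $A=\nabla\bar F(x^*)$. Set $\bar\gamma=1/(2\gamma_1)$
if $a=1$ and $\bar\gamma=0$ if $a<1$, and let $J=A-\bar\gamma I$.

\begin{assumption}\label{a:stab}
The spectrum of $J$ lies in the open right half-plane.
\end{assumption}

Let $Q\succ0$ solve $J^\top Q+QJ=I$, and put $\lambda=1/(2\|Q\|_2)$, where
$\|\cdot\|_2$ is the Euclidean operator norm. We write
$\|x\|=(x^\top Qx)^{1/2}$. Matrix norms, $L_p$ norms and the Wasserstein
distance $\W_p$ all refer to this norm. If $2\gamma\|J\|^2\le\lambda$, then
\[
  \|(I-\gamma J)x\|^2=\|x\|^2-\gamma\,x^\top x+\gamma^2\|Jx\|^2
  \le(1-\lambda\gamma)\|x\|^2 ,
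\]
and hence
\begin{equation}\label{eq:contr}
  \lambda\gamma\le1,\qquad \|I-\gamma J\|\le1-\lambda\gamma/2 .
\end{equation}

\begin{assumption}\label{a:reg}
Each $F(\cdot,\xi)$ is $L_F$-Lipschitz, and $\bar F$ has an
$L_\nabla$-Lipschitz Jacobian.
\end{assumption}

\subsection{Noise Model}

Let $\cH_k$ be generated by $x_1$, $\xi_0,\dots,\xi_k$ and
$\zeta_1,\dots,\zeta_k$. Note that $x_k$ is $\cH_{k-1}$-measurable.

\begin{assumption}\label{a:zeta}
The $\zeta_k$ are centered, i.i.d., independent of $(x_1,\{\xi_k\})$, and in
$L_{q_\zeta}$ for some $q_\zeta\ge2$.
\end{assumption}

\begin{assumption}\label{a:markov}
With respect to $\{\cH_k\}$, the sequence $\{\xi_k\}$ is a $\psi$-irreducible
aperiodic Markov chain with kernel $P$ and stationary law $\pi$. Some finite
function $V\ge1$ satisfies $PV\le\rho_VV+b_V\mathbf 1_{\mathcal C}$, with
$\rho_V<1$, $b_V<\infty$ and $\mathcal C$ petite. Moreover, for some $K_F$ and
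some $q_V\ge2$,
\[
  \|F(x^*,\cdot)\|\le K_FV,\qquad
  v:=\sup_{k\ge0}\|V(\xi_k)\|_{L_{q_V}}<\infty .
\]
\end{assumption}

The drift condition is used only through $V$-uniform ergodicity
\cite[Theorem~16.0.1]{MT}: there are $C_V<\infty$ and $\varrho<1$ such that
$\|\varphi\|\le V$ implies $\|P^j\varphi-\pi(\varphi)\|\le C_V\varrho^jV$ for
all $j\ge0$. Put $\kappa=C_V/(1-\varrho)$ and
\[
  \Phi(x,\cdot)=\sum_{j\ge0}\bigl(P^jF(x,\cdot)-\bar F(x)\bigr).
\]
Then $P\Phi$ is the same series without its first term, so $\Phi$ is the
centered solution of the Poisson equation $\Phi-P\Phi=F-\bar F$. Apply the
ergodicity bound to $F(x^*,\cdot)$ and to $F(x,\cdot)-F(x',\cdot)$ and sum over
$j$. For both $\Psi=\Phi$ and $\Psi=P\Phi$, this gives
\begin{equation}\label{eq:poisson}
  \|\Psi(x^*,\xi)\|\le\kappa K_FV(\xi),\qquad
  \|\Psi(x,\xi)-\Psi(x',\xi)\|\le\kappa L_F\|x-x'\|\,V(\xi).
\end{equation}
The driving noise is
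\[
  m_k=P\Phi(x^*,\xi_{k-1})-\Phi(x^*,\xi_k)-\zeta_k .
\]

\subsection{Moment Bounds}

\begin{assumption}\label{a:mom}
There are $q_y\in[2,\infty]$ and an index $k_0$ such that
$B_s:=\sup_{k\ge k_0}\|y_k\|_{L_s}$ is finite for $1\le s\le q_y$.
\end{assumption}

\section{Main Results}\label{sec:main}

From now on Assumptions \ref{a:step}--\ref{a:mom} are in force, together with
the remaining conditions of \cite{KS}: the order $p$ is finite, and
\begin{equation}\label{eq:standing}
  1\le p\le\min\{q_\zeta,\,q_V/2,\,q_y/2\},\qquad
  \frac1{q_y}+\frac1{q_V}\le\frac12,\qquad
  \lambda\gamma_1>2\ \text{ if }a=1 .
\end{equation}
Let $n_0$ be the least $k\ge\max\{2,k_0+1\}$ with
$2\gamma_k\|J\|^2\le\lambda$, and let $q=\max\{p,2\}$. The martingale and bias
parts of the error are measured by $D_p$ and $E_p$, where
\begin{gather*}
  D_p=\sqrt q\,B_{q_y}v,\qquad E_p=L_\nabla B_{2p}^2+U_p,\\
  U_p=\sqrt{2\gamma_{n_0}}\,L_FB_{q_y}v+K_Fv^2
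      +\|\zeta_1\|_{L_p}\sup_{k\ge1}\|V(\xi_k)\|_{L_p}.
\end{gather*}
The letter $C$ denotes constants that depend only on $a$, $\gamma_1$, $J$,
$L_F$ and $\kappa$. In particular they do not depend on $n$, $p$ or $n_0$.

\subsection{Error Decomposition and Coupling}

Let $\theta_k=\sqrt{\gamma_{k+1}/\gamma_k}$ if $a=1$ and $\theta_k=1$ if $a<1$.
With $G_k=\theta_k(I-\gamma_kJ)$, define the linear recursion and the gap by
\begin{equation}\label{eq:u}
  u_{n_0}=e_{n_0},\qquad u_{k+1}=G_ku_k+\theta_k\gamma_km_k,\qquad
  \Delta_k=e_k-u_k .
\end{equation}
The gap is driven by a telescoping term, a martingale difference and a bias.

\begin{lemma}[Error Decomposition]\label{lem:dec}
Let $h_k=P\Phi(x_k,\xi_{k-1})$. For $k\ge n_0$,
\begin{equation}\label{eq:gap}
  \Delta_{k+1}=G_k\Delta_k+\gamma_k\,(h_{k+1}-h_k+d_k+b_k),
\end{equation}
where $d_k$ is $\cH_k$-measurable, $\E[d_k\mid\cH_{k-1}]=0$, and
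\[
  \|h_k\|_{L_p}\le CE_p,\qquad
  \sqrt q\,\|d_k\|_{L_q}\le CD_p\sqrt{\gamma_k},\qquad
  \|b_k\|_{L_p}\le CE_p\gamma_k .
\]
\end{lemma}

The telescoping term is removed by passing to
\begin{equation}\label{eq:w}
  w_k=\frac{\Delta_k}{\gamma_{k-1}}-h_k ,
\end{equation}
and an induction then bounds $w_k$.

\begin{lemma}[Coupling]\label{lem:couple}
For $k\ge n_0$,
\[
  \|w_k\|_{L_p}\le C(D_p+E_p),\qquad
  \|\Delta_k\|_{L_p}\le C(D_p+E_p)\,\gamma_k .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}.

\subsection{Gaussian Limits}

Write $\Pi_{k,n}=\prod_{j=k}^{n-1}(I-\gamma_jJ)$, with $\Pi_{n,n}=I$. The noise
sums of \cite{KS} are
\[
  s_n=\sum_{k=n_0}^{n-1}\sqrt{\gamma_k}\,\Pi_{k+1,n}m_k,\qquad
  \bar s_n=\frac1{\sqrt N}\sum_{j=\bar n_0+1}^{n}\ \sum_{k=n_0}^{j-1}
           \gamma_k\Pi_{k+1,j}m_k .
\]
(There, $\bar s_n$ is written with the two sums interchanged.) Let $\Gamma$ be
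the covariance of $m_1$ when $\xi_0\sim\pi$. Define $\Sigma$ by
$J\Sigma+\Sigma J^\top=\Gamma$, and put $\bar\Sigma=J^{-1}\Gamma J^{-\top}$.

\begin{assumption}\label{a:clt}
At the order $p$ under consideration, there are finite $\rho_p,\bar\rho_p$ and
positive $r,\bar r$ such that, for $n>n_0$,
\begin{align*}
  \W_p\bigl(\Law(s_n),\cN(0,\Sigma)\bigr)&\le\rho_p\,(n-n_0)^{-r}
     &&\text{if }a=1,\\
  \W_p\bigl(\Law(\bar s_n),\cN(0,\bar\Sigma)\bigr)&\le\bar\rho_p\,N^{-\bar r}
     &&\text{if }a<1 .
\end{align*}
\end{assumption}

In \cite{KS} this is assumed for all $p\le q_{\mathrm{CLT}}$. With
\eqref{eq:standing}, we therefore cover the whole range $p\le p_\star$ of that
paper.

\subsection{Finite-Sample Wasserstein-$p$ Bounds}

If $a=1$, then \eqref{eq:u} says that
$u_{k+1}/\sqrt{\gamma_{k+1}}=(I-\gamma_kJ)\,u_k/\sqrt{\gamma_k}
+\sqrt{\gamma_k}\,m_k$. If $a<1$, it says that
$u_{k+1}=(I-\gamma_kJ)u_k+\gamma_km_k$. Consequently,
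\begin{align}
  y_n-s_n&=\Pi_{n_0,n}\,y_{n_0}+\frac{\Delta_n}{\sqrt{\gamma_n}}
     &&(a=1,\ n>n_0),\label{eq:last}\\
  \bar y_n-\bar s_n&=\frac1{\sqrt N}\sum_{k=\bar n_0+1}^{n}
     \bigl(\Pi_{n_0,k}\,e_{n_0}+\Delta_k\bigr)
     &&(a<1,\ \bar n_0\ge n_0).\label{eq:avg}
\end{align}
By Lemma~\ref{lem:couple}, the gap contributes $\cO(\sqrt{\gamma_n})$ to
\eqref{eq:last} and $\cO(\sqrt n\,\gamma_n)$ to \eqref{eq:avg} in $L_p$. By
\eqref{eq:contr}, the initial condition contributes less. This gives the two
theorems, in which $\cO$ treats $p$ and the problem as fixed. The details are
in Appendix~\ref{app:full}.

\begin{theorem}[Kong--Srikant]\label{thm:last}
Let $a=1$, and assume \eqref{eq:standing} and Assumptions
\ref{a:step}--\ref{a:clt}. For $n>n_0$,
\[
  \W_p\bigl(\Law(y_n),\cN(0,\Sigma)\bigr)
  =\cO\bigl((n-n_0)^{-r}+\sqrt{\gamma_n}\bigr).
\]
\end{theorem}

\begin{theorem}[Kong--Srikant]\label{thm:avg}
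Let $a\in(0,1)$, and assume \eqref{eq:standing} and Assumptions
\ref{a:step}--\ref{a:clt}. For $\bar n_0\ge n_0$,
\[
  \W_p\bigl(\Law(\bar y_n),\cN(0,\bar\Sigma)\bigr)
  =\cO\bigl(n^{-\bar r}+\sqrt n\,\gamma_n\bigr).
\]
\end{theorem}

\section{Application to Independent Observations}\label{sec:app}

Kong and Srikant note that the bound for the average improves for linear SA
with independent observations. Our argument gives this too.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:avg}, suppose also that $P(\xi,\cdot)=\pi$ for all $\xi$
and that $\bar F$ is affine. Then
$\W_p(\Law(\bar y_n),\cN(0,\bar\Sigma))=\cO(n^{-\bar r}+\sqrt{\gamma_n})$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:lem}.

\section{Conclusion}

The terms $\sqrt{\gamma_n}$ and $\sqrt n\,\gamma_n$ in the two Wasserstein
bounds have a common source: the iterates lie within $\cO(\gamma_k)$ of a
linear recursion. Proving this one step at a time avoids every matrix-weighted
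remainder sum and loses nothing in the hypotheses, the rates or the dependence
on $p$.

\appendix

\section{Supplement to Section~\ref{sec:main}}\label{app:full}

We state the explicit bounds and derive them from Lemmas \ref{lem:dec} and
\ref{lem:couple}. They imply the full versions in \cite[Appendix~A]{KS}. Each
term below occurs there, with the same $U_p$, except that $D_p$ replaces the
martingale constant $8\kappa L_F(60e\sqrt q+60q)B_{q_y}v$, which is at least a
fixed multiple of $D_p$. The other terms there are nonnegative.

Since $\W_p(\Law(X),\Law(Y))\le\|X-Y\|_{L_p}$, Assumption~\ref{a:clt} and the
triangle inequality reduce each proof to an $L_p$ bound on \eqref{eq:last} or
\eqref{eq:avg}.

\subsection{Last Iterate}

\begin{fullone}
Under the hypotheses of Theorem~\ref{thm:last}, for $n>n_0$,
\[
  \W_p\bigl(\Law(y_n),\cN(0,\Sigma)\bigr)\le
  \frac{\rho_p}{(n-n_0)^r}+B_p\Bigl(\frac{n_0}n\Bigr)^{\lambda\gamma_1/2}
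  +C(D_p+E_p)\sqrt{\gamma_n}.
\]
\end{fullone}

\begin{proof}
By \eqref{eq:contr},
$\|\Pi_{n_0,n}\|\le\exp\bigl(-\tfrac{\lambda\gamma_1}2\sum_{k=n_0}^{n-1}
\tfrac1k\bigr)\le(n_0/n)^{\lambda\gamma_1/2}$. Insert this and
Lemma~\ref{lem:couple} in \eqref{eq:last}.
\end{proof}

Theorem~\ref{thm:last} follows because $\lambda\gamma_1>2$.

\subsection{Polyak--Ruppert Average}

\begin{fulltwo}
Under the hypotheses of Theorem~\ref{thm:avg}, for $n\ge4n_0$,
\[
  \W_p\bigl(\Law(\bar y_n),\cN(0,\bar\Sigma)\bigr)\le
  \frac{\bar\rho_p}{N^{\bar r}}
  +CB_p\exp\Bigl(-\frac{\lambda\gamma_1n^{1-a}}{16}\Bigr)
  +CE_p\sqrt n\,\gamma_n+CD_p\sqrt{\gamma_n}.
\]
\end{fulltwo}

\begin{proof}
All sums run over $\bar n_0<k\le n$. On this range $k-n_0\ge n/4$, so
$\|\Pi_{n_0,k}\|\le\exp(-\lambda n\gamma_n/8)$ by \eqref{eq:contr}. Since
$n\gamma_n=\gamma_1n^{1-a}$, the initial condition contributes to
\eqref{eq:avg} at most
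\[
  \sqrt{n\gamma_1}\,B_p\exp(-\lambda n\gamma_n/8)
  \le CB_p\exp(-\lambda n\gamma_n/16).
\]

For the gap, $G_k=I-\gamma_kJ$, so \eqref{eq:gap} and \eqref{eq:w} give
\[
  J\Delta_k=(w_k-w_{k+1})
  +\Bigl(1-\frac{\gamma_k}{\gamma_{k-1}}\Bigr)\frac{\Delta_k}{\gamma_k}
  +d_k+b_k .
\]
Sum over $k$. The first term telescopes. In the second,
$0\le1-\gamma_k/\gamma_{k-1}\le1/k$ and $\sum1/k\le1$. By
Lemma~\ref{lem:couple}, these two contribute at most $C(D_p+E_p)$. Iterating
Lemma~\ref{lem:smooth} gives $\|\sum d_k\|_{L_q}^2\le q\sum\|d_k\|_{L_q}^2$.
As $\sum\gamma_k\le2n\gamma_n$, Lemma~\ref{lem:dec} now yields
\[
  \Bigl\|J\sum\Delta_k\Bigr\|_{L_p}
  \le C(D_p+E_p)+CD_p\sqrt{n\gamma_n}+CE_p\,n\gamma_n .
\]
The last two terms absorb the first because $n\gamma_n\ge\gamma_1$. Multiply by
$\|J^{-1}\|/\sqrt N$ and use $N\ge n/2$.
\end{proof}

Theorem~\ref{thm:avg} follows, since the last three terms of the bound are
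$\cO(\sqrt n\,\gamma_n)$. For the finitely many $n$ with $2n_0\le n<4n_0$, the
distance is finite by \eqref{eq:avg} and Lemma~\ref{lem:couple}.

\section{A Martingale $L_q$ Bound}

The following is the Hilbert-space case of \cite[Proposition~2.1]{Pin}. We
include the usual proof.

\begin{lemma}\label{lem:smooth}
Let $2\le q<\infty$ and $X,Z\in L_q$. If $X$ is $\cH$-measurable and
$\E[Z\mid\cH]=0$, then
\[
  \|X+Z\|_{L_q}^2\le\|X\|_{L_q}^2+(q-1)\|Z\|_{L_q}^2 .
\]
\end{lemma}

\begin{proof}
The claim is trivial if $X=0$ a.s. Otherwise let $f(t)=\E\|X+tZ\|^q$. By
conditional Jensen, $f(t)\ge f(0)>0$ for all real $t$, so $f'(0)=0$.
Differentiating under the expectation and applying H\"older's inequality,
\[
  f''(t)\le q(q-1)\,\E\bigl[\|X+tZ\|^{q-2}\|Z\|^2\bigr]
  \le q(q-1)f(t)^{1-2/q}\|Z\|_{L_q}^2 .
\]
As $2/q\le1$, we get
$(f^{2/q})''\le\frac2qf^{2/q-1}f''\le2(q-1)\|Z\|_{L_q}^2$. Integrate twice over
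$[0,1]$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:dec} and~\ref{lem:couple} and
Corollary~\ref{cor}}\label{app:lem}

We use two expansions, whose error terms depend only on $a$ and $\gamma_1$:
\begin{equation}\label{eq:steps}
  \theta_k=1-\bar\gamma\gamma_k+\cO(\gamma_k^2),\qquad
  \frac{\gamma_{k-1}}{\gamma_k}\,\theta_k
  =1+\bigl(\bar\gamma+o(1)\bigr)\gamma_k .
\end{equation}
For $a=1$ they hold because $\theta_k=(1+1/k)^{-1/2}$,
$\bar\gamma\gamma_k=1/(2k)$ and $\gamma_{k-1}/\gamma_k=k/(k-1)$. For $a<1$ they
hold because $\theta_k=1$, $\bar\gamma=0$ and $1/k=o(\gamma_k)$.

\subsection{Proof of Lemma~\ref{lem:dec}}

Put $g_k=\Phi(x^*,\xi_k)-\Phi(x_k,\xi_k)$ and $d_k=g_k-\E[g_k\mid\cH_{k-1}]$.
Since $x_k$ is $\cH_{k-1}$-measurable, the conditional expectation equals
$P\Phi(x^*,\xi_{k-1})-h_k$. Hence $m_k+d_k=h_k-\Phi(x_k,\xi_k)-\zeta_k$, and the
Poisson equation turns \eqref{eq:sa} into
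\[
  e_{k+1}=e_k-\gamma_k\bar F(x_k)
  +\gamma_k\bigl(m_k+d_k-h_k+P\Phi(x_k,\xi_k)\bigr).
\]
Subtracting \eqref{eq:u} gives \eqref{eq:gap}, with
\begin{equation}\label{eq:b}
\begin{split}
  b_k={}&\bigl[Ae_k-\bar F(x_k)\bigr]
       +\bigl[P\Phi(x_k,\xi_k)-P\Phi(x_{k+1},\xi_k)\bigr]\\
      &+\bigl[\gamma_k^{-1}(I-\gamma_kA-G_k)e_k+(1-\theta_k)m_k\bigr].
\end{split}
\end{equation}

By \eqref{eq:standing}, $1/q_y+1/q_V\le1/q$. H\"older's inequality therefore
gives
\begin{equation}\label{eq:holder}
  \|V(\xi_j)\,e_k\|_{L_q}\le\sqrt{\gamma_k}\,B_{q_y}v,
  \qquad j\ge0,\ k\ge n_0 .
\end{equation}
Combined with \eqref{eq:poisson}, this proves the bounds on $h_k$ and $d_k$:
\[
  \|h_k\|_{L_p}\le\kappa\bigl(K_Fv+L_F\sqrt{\gamma_k}\,B_{q_y}v\bigr)
  \le\kappa U_p,\qquad
  \|d_k\|_{L_q}\le2\|g_k\|_{L_q}\le2\kappa L_F\sqrt{\gamma_k}\,B_{q_y}v .
\]
It remains to bound the three brackets of \eqref{eq:b} in $L_p$.
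\begin{enumerate}
\item By Taylor's theorem, the first is at most
$\frac12L_\nabla\|e_k\|_{L_{2p}}^2\le\frac12L_\nabla B_{2p}^2\gamma_k$.

\item By \eqref{eq:poisson} and \eqref{eq:sa}, the second is pointwise at most
\[
  \kappa L_F\gamma_k\bigl(L_F\|e_k\|+K_FV(\xi_k)+\|\zeta_k\|\bigr)V(\xi_k).
\]
Its $L_p$ norm is at most $\kappa L_FU_p\gamma_k$, by \eqref{eq:holder}, the
condition $2p\le q_V$, and the independence of $\zeta_k$ and $\xi_k$.

\item The third vanishes if $a<1$. If $a=1$, then \eqref{eq:steps} and
$A=J+\bar\gamma I$ give $\|I-\gamma_kA-G_k\|\le C\gamma_k^2$ and
$|1-\theta_k|\le C\gamma_k$. Also $\|e_k\|_{L_p}\le U_p/L_F$, where
$L_F\ge\|A\|>0$, and
$\|m_k\|_{L_p}\le2\kappa K_Fv+\|\zeta_1\|_{L_p}\le CU_p$. So this bracket is at
most $CU_p\gamma_k$. \qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:couple}}

Let $M_k=(\gamma_{k-1}/\gamma_k)G_k$. Dividing \eqref{eq:gap} by $\gamma_k$
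gives
\[
  w_{k+1}=M_kw_k+d_k+c_k,\qquad c_k=b_k+(M_k-I)h_k,\qquad w_{n_0}=-h_{n_0}.
\]
By \eqref{eq:steps}, $\|M_k-I\|\le C\gamma_k$, so
$\|c_k\|_{L_p}\le CE_p\gamma_k$.

\textbf{Contraction.}
We have $\bar\gamma<\lambda/4$; for $a=1$ this is the condition
$\lambda\gamma_1>2$. The scalar $\gamma_{k-1}\theta_k/\gamma_k$ is always at
most $2$. By \eqref{eq:steps}, it is at most $1+\lambda\gamma_k/4$ from some
index $k_1=k_1(a,\gamma_1,\lambda)$ on. Thus \eqref{eq:contr} gives, for
$k\ge n_0$,
\[
  \max\{\|M_k\|,\|M_k\|^2\}\le\mu_k:=
  \begin{cases}4,&k<k_1,\\ 1-\lambda\gamma_k/4,&k\ge k_1.\end{cases}
\]
For nonnegative numbers $\alpha_k$ and $K$,
\begin{equation}\label{eq:chung}
  \alpha_{n_0}\le K\ \text{ and }\
  \alpha_{k+1}\le\mu_k\alpha_k+K\gamma_k\ \ (k\ge n_0)
  \qquad\Longrightarrow\qquad \sup_{k\ge n_0}\alpha_k\le CK .
\end{equation}
Indeed, the steps with $k<k_1$ number fewer than $k_1$ and cost a constant
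factor. At every later step, $\mu_k\alpha_k+K\gamma_k$ is a convex combination
of $\alpha_k$ and $4K/\lambda$.

\textbf{Induction.}
Write $w_k=w_k'+w_k''$, where
\[
  w'_{k+1}=M_kw'_k+d_k,\quad w'_{n_0}=0,\qquad\quad
  w''_{k+1}=M_kw''_k+c_k,\quad w''_{n_0}=-h_{n_0}.
\]
The vector $w_k'$ is $\cH_{k-1}$-measurable. Apply Lemma~\ref{lem:smooth} to
the first recursion and the triangle inequality to the second:
\[
  \|w'_{k+1}\|_{L_q}^2\le\mu_k\|w'_k\|_{L_q}^2+CD_p^2\gamma_k,\qquad
  \|w''_{k+1}\|_{L_p}\le\mu_k\|w''_k\|_{L_p}+CE_p\gamma_k .
\]
By \eqref{eq:chung}, $\|w_k'\|_{L_q}\le CD_p$ and $\|w_k''\|_{L_p}\le CE_p$.
Since $p\le q$, this bounds $w_k$. The bound on $\Delta_k$ follows from
$\Delta_k=\gamma_{k-1}(w_k+h_k)$ and $\gamma_{k-1}\le2\gamma_k$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Here $P\Phi=0$, $\bar F(x_k)=Ae_k$ and $a<1$, so $h_k=0$ and, by \eqref{eq:b},
$b_k=0$. The quantity $E_p$ enters the proofs of Lemma~\ref{lem:couple} and of
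the full version of Theorem~\ref{thm:avg} only as a bound on $h_k$ and $b_k$.
It may therefore be replaced by $0$ in both. \qed

\begin{thebibliography}{99}

\bibitem{BM} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic
approximation algorithms for machine learning. In \emph{Advances in Neural
Information Processing Systems 24}, 2011.

\bibitem{BMP} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive
Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{Chung} K.~L. Chung. On a stochastic approximation method. \emph{Ann.
Math. Statist.}, 25:463--483, 1954.

\bibitem{DMNSW} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, and H.-T. Wai.
On the stability of random matrix product with Markovian noise: application to
linear stochastic approximation and TD learning. arXiv:2102.00185, 2021.

\bibitem{FKS} X.~Fang, Y.~Koike, and Z.-Y. Su. Martingale central limit
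theorems in $p$-Wasserstein distance. arXiv:2609.11557, 2026.

\bibitem{Fort} G.~Fort. Central limit theorems for stochastic approximation
with controlled Markov chain dynamics. \emph{ESAIM Probab. Stat.}, 19, 2015.
arXiv:1309.3116.

\bibitem{Ger} L.~Gerencs\'er. A representation theorem for the error of
recursive estimators. \emph{SIAM J. Control Optim.}, 44, 2006.

\bibitem{HWZM} S.~U. Haque, Z.~Wang, Z.~Zhang, and S.~T. Maguluri. How
accurately can a Gaussian approximate stochastic approximation iterates?
arXiv:2602.13906, 2026.

\bibitem{KS} S.~T. Kong and R.~Srikant. Finite-sample Wasserstein bounds and
concentration inequalities for nonlinear stochastic approximation.
arXiv:2602.02445, 2026. References are to the revised version with the
sharpened rates.

\bibitem{KY} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and
Recursive Algorithms and Applications}. Springer, second edition, 2003.

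\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic
Stability}. Cambridge University Press, second edition, 2009.

\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales
in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic
approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855, 1992.

\bibitem{ZX} Y.~Zhang and Q.~Xie. Gaussian approximation in Wasserstein-$p$:
Markovian martingale differences and stochastic approximation.
arXiv:2609.09480, 2026.

\end{thebibliography}

\end{document}
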